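# The Price of Smooth Stair-Casing: A Sharp Size–Distortion Law for Smooth Reparametrizations of Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-smooth regularization produces minimizers with exactly constant regions. For signals, a smooth cost-function in twice as many variables produces the same minimizers and has no spurious second-order critical point. We determine the cost of doing this for images. We consider least-squares problems with an injective observation operator, in which an $N\times N$ image and its penalty are $\mathcal C^2$ functions of $m$ parameters, independent of the data. We require that spurious second-order critical points be absent for almost all data. For $m\ge N^4$, the best factor within which such a model can imitate total variation is of exact order $1+\ln N/\ln\ln m$. Thus models of polynomial size lose a factor of order at least $\ln N/\ln\ln N$, and a fixed factor $\Delta$ requires $\exp(N^{c/\Delta})$ parameters for large $N$. We also determine which regularizers $\sum_i\phi_i(\|G_ix\|)$, with $\mathcal C^2$ potentials of positive slope at zero, can be reproduced exactly. Isotropic total variation cannot, whatever the number of parameters.

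**Keywords:** regularization, weak constraints, stair-casing, total variation, overparametrization, spectrahedra, lower bounds

## 1. Introduction

An unknown $x\in\mathbb R^p$ is to be recovered from data $y\in\mathbb R^q$ as a minimizer of

$$f(x,y)=\tfrac12\|Ax-y\|^2+\Phi(x).\tag{1}$$

Throughout the paper, the matrix $A$ is injective. Nikolova [16] showed that suitable kinks of $\Phi$ make the minimizers satisfy equations $G_ix=0$ on open sets of data, and she called these equations *weak constraints*. When the $G_i$ are differences between neighboring pixels, this is the stair-casing effect of total variation [21]. She also proved that, under a rank condition, smooth cost-functions almost never behave in this way. Her commentary raises two further questions: whether the rank condition matters, and what happens for non-affine constraints.

Both questions arise as soon as the unknown is reparametrized. The polynomial

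$$\tfrac12(a^2-b^2-y)^2+\beta(a^2+b^2),\qquad \beta>0,$$

is minimized at $a=b=0$ whenever $|y|\le\beta$, and the rank condition fails at that point. At every second-order critical point, $x=a^2-b^2$ minimizes $\frac12(x-y)^2+\beta|x|$. Applied to the successive differences of a signal of length $N$, this well-known device reproduces total-variation regularization with $2N-1$ parameters. For signals, therefore, stair-casing does not need a non-smooth cost-function. *We ask whether the same is true for images.*

**Definition 1.** A *smooth model* of size $m$ consists of an $m$-dimensional $\mathcal C^2$ manifold $M$ without boundary and of $\mathcal C^2$ maps $\pi:M\to\mathbb R^p$ and $R:M\to\mathbb R$, such that

$$\Phi(x):=\min\{R(w):\pi(w)=x\}$$

is attained for every $x$. We say that the model *induces* $\Phi$. Its cost-function is

$$F(w,y)=\tfrac12\|A\pi(w)-y\|^2+R(w).\tag{2}$$

Global minimizers of (2) give global minimizers of (1). What smooth descent methods can generally be guaranteed to find is a *second-order critical point*, where the gradient is zero and the Hessian is positive semidefinite; see, for instance, [12]. We call $x$ *stationary* for $f(\cdot,y)$ if

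$$\liminf_{\tau\searrow0}\frac{f(x+\tau u,y)-f(x,y)}{\tau}\ge0,\qquad\forall u\in\mathbb R^p.$$

If $\Phi$ is convex, this means that $x$ is a global minimizer.

**Definition 2.** A smooth model is *reliable* if, for almost every $y$, every second-order critical point $w$ of $F(\cdot,y)$ yields a stationary point $\pi(w)$ of $f(\cdot,y)$.

For an $N\times N$ image, put $\mathrm{TV}(x)=\sum|x_i-x_j|$, where the sum runs over the horizontal and vertical edges of the pixel grid.

**Definition 3.** A smooth model has *distortion* $\Delta$ if, for some $\beta>0$,

$$\beta\,\mathrm{TV}\le\Phi\le\Delta\beta\,\mathrm{TV}$$

on a neighborhood of the set of constant images.

This allows $\Phi$ to be non-convex, non-homogeneous and non-local. Our main result is that, for $N\ge16$ and $m\ge N^4$, the least distortion of a reliable model of size at most $m$ is

$$1+\frac{\ln N}{\ln\ln m},$$

up to absolute constant factors. In particular, reliable models of polynomial size cannot imitate total variation within any fixed factor. Our second result lists the regularizers $\sum_i\phi_i(\|G_ix\|)$, with $\mathcal C^2$ potentials of positive slope at zero, that a reliable model can induce exactly.

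Reparametrizations of the $\ell_1$ norm and of related penalties are developed in [7, 10, 18]. Kolb, Müller, Bischl and Rügamer [10] leave open which regularizers have a smooth variational form. Poon and Peyré [18] observe that the usual parametrization does not remove the non-smoothness of analysis priors such as total variation, and they turn to a bilevel method. Our results show that, for total variation, the difficulty does not come from the choice of the parametrization. Definition 2 is modelled on the property "$2\Rightarrow1$" of Levin, Kileel and Boumal [14], who characterize that property for a given lift.

The lower bound concerns the size of linear matrix inequalities. Earlier bounds on this size treat exact descriptions [11], or exponentially accurate descriptions of some hyperbolicity cones [19]. Two established ways of obtaining robust bounds do not apply here. Bounds on semidefinite lifts [13] fail because the dual ball of TV is a projection of a cube of dimension less than $2N^2$. The type argument for embeddings into matrix spaces (see [17]) fails because, for the same reason, the dual norm has type 2 constant $O(\sqrt{\ln N})$.

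Our proof uses two ideas from elsewhere. One is that small matrices lead to polynomials of low degree, which appears in a different form in [13]. The other is the representation of a tuple of matrices by a positive matrix-valued measure on a cube [1, 2]. The upper bound is a variant of the quadtree construction of [4, 8].

### Organization of the Paper

Section 2 translates reliability into a matrix inequality. The size–distortion law is established in Section 3, and exact reproduction is treated in Section 4. Section 5 concludes. All proofs are in the Appendix.

### Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix. The order $\preceq$ is that of symmetric matrices, and $\mathbb 1_S$ is the indicator of $S$. For a seminorm $J$ with kernel $K$, we put $U=K^\perp$ and

$$B_J=\{v:\langle v,x\rangle\le J(x),\ \forall x\}.$$

This *dual ball* is a compact symmetric neighborhood of $0$ in $U$. For $J=\mathrm{TV}$, the space $K$ consists of the constant images, and $\|\cdot\|_*$ is the norm on $U$ with unit ball $B_{\mathrm{TV}}$. It is a discrete form of Meyer's $G$-norm [15].

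## 2. Second-Order Conditions and Matrix Inequalities

A *spectrahedron of order $s$* will mean a set

$$\{v\in U:P(v)\preceq I\},$$

where $P$ is a linear map from $U$ to the real symmetric $s\times s$ matrices. The next two lemmas are elementary tools, for which we claim no novelty. The first rests on the fact that the Hessian of (2) is affine in $y$.

**Lemma 1.** *Let $J_1\le J_2$ be seminorms with the same kernel $K$. Let a reliable model of size $m$ induce $\Phi$. Suppose that, for every $\varepsilon>0$,*

$$(1-\varepsilon)J_1\le\Phi\le(1+\varepsilon)J_2\quad\text{on a neighborhood of }K.\tag{3}$$

*Then some spectrahedron $S$ of order at most $m$ satisfies $B_{J_1}\subset S\subset B_{J_2}$.*

The second is the standard factorization argument of [3, 9].

**Lemma 2.** *Let $\Phi=J+\Theta$, where $J$ is a seminorm with kernel $K$ and $\Theta$ is $\mathcal C^2$. If $B_J$ is a spectrahedron, then a reliable model induces $\Phi$. If $B_J$ is defined in $U$ by $s$ linear inequalities, size $s+\dim K$ suffices. In both cases $M$ can be taken to be a vector space and, if $\Theta=0$, the maps $\pi$ and $R$ can be taken quadratic.*

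## 3. Imitating Total Variation

### 3.1. The Size–Distortion Law

**Theorem 1.** *Consider $N\times N$ images with $N\ge16$, and let $A$ be injective.*

*(i) Let $m\ge N$. If a reliable model of size at most $m$ has distortion $\Delta$, then*

$$\Delta\ge\frac{\ln N}{1800\,\ln\ln m}.\tag{4}$$

*(ii) Let $m\ge N^4$. There is a reliable model of size at most $m$, with $M$ a vector space and $\pi$, $R$ quadratic, which induces a seminorm and has distortion*

$$\Delta\le20+120\,\frac{\ln N}{\ln\ln m}.$$

For fixed $\Delta$ and large $N$, the size must therefore be at least $\exp(N^{1/(1800\Delta)})$. For fixed $\Delta\ge40$ and large $N$, size $\lceil\exp(N^{240/\Delta})\rceil$ is enough. Part (i) follows from Lemma 1 and a statement about the dual norm alone.

**Theorem 2.** *Let $m\ge N\ge16$. Let $P$ be a linear map from the zero-mean $N\times N$ images to the symmetric matrices of some order $s\le m$. If*

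$$\Delta^{-1}\|v\|_*\le\|P(v)\|\le\|v\|_*,\qquad\forall v\in U,\tag{5}$$

*then (4) holds.*

### 3.2. A Contour That Small Matrices Cannot Detect

To prove Theorem 2, we build data which have a moderate contrast along one hidden contour at each of $L+1$ scales.

Pixels are written $(a,b)$, with $a$ the column and $b$ the row. A *box* $Q$ of width $\ell$ and height $h$ is given by $\ell$ consecutive columns, a bottom row $b_0$ and a top row $b_0+h$. Define $\Gamma_Q\in U$ by

$$\langle\Gamma_Q,x\rangle=\sum_{a\text{ column of }Q}\big(x(a,b_0+h)-x(a,b_0)\big).$$

Fix integers $L\ge1$ and $k\ge2$, and put

$$n=L^2,\qquad h_i=(4kL^3)^i,\qquad \ell_i=L^3h_i,\qquad\gamma=(1+1/L)^2.$$

Assume that $\ell_L<N$. Boxes of level $i$ have width $\ell_i$ and height $h_i$. There is one box of level $L$, whose lower left pixel is $(1,1)$. Each box of level $i\ge1$, with bottom row $b_0$, is subdivided as follows.

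- Its columns are divided into $4kL^3$ slabs of width $\ell_{i-1}$.
- Each slab holds a *stack* $\sigma$ of $n$ boxes $Q_{\sigma,1},\dots,Q_{\sigma,n}$ of level $i-1$. They are placed one above the other, between the rows $b_1=b_0+h_i/2$ and $b_2=b_1+nh_{i-1}$.
- The stacks are grouped into *windows* of $k$ consecutive stacks. A window has width $k\ell_{i-1}=h_i/4$.

Attach a vector $t_\sigma\in\mathbb R^n$ to every stack, at every level, and write $t=(t_\sigma)$. Set $Z_Q=\Gamma_Q$ at level $0$, and at higher levels set

$$Z_Q(t)=\Gamma_Q+\sum_{\sigma\text{ stack of }Q}\ \sum_{j=1}^nt_{\sigma,j}\,Z_{Q_{\sigma,j}}(t).\tag{6}$$

Let $Z(t)$ correspond to the box of level $L$. It is affine in each $t_\sigma$, and each of its monomials involves at most $L$ stacks.

**Proposition 1.** *If every $t_\sigma$ is one of the canonical vectors $e_1,\dots,e_n$, then $\|Z(t)\|_*\ge(L+1)/4$.*

Call a stack *active* if $t_\sigma\ne0$. Call $t$ *sparse* if no window has more than $k/2$ active stacks. For sparse $t$, the contributions of the different scales do not add up.

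**Proposition 2.** *Suppose that $|t_{\sigma,j}|\le\gamma$ for all $\sigma$ and $j$. Then $\|Z(t)\|_*\le8(L+1)$. If $t$ is also sparse, then $\|Z(t)\|_*\le15$.*

The next lemma connects the two kinds of configurations. Let $\eta=n^{-1/2}(1,\dots,1)^T$.

**Lemma 3.** *There are a finite set $\mathcal T\subset[-\gamma,\gamma]^n$ containing $0$ and positive semidefinite $n\times n$ matrices $E_\tau$, $\tau\in\mathcal T$, such that*

$$\sum_\tau E_\tau=I,\qquad\sum_\tau\tau_jE_\tau=e_je_j^T\quad(1\le j\le n),\qquad E_0\succeq\tfrac34\eta\eta^T.\tag{7}$$

The two identities express the values of $P(Z(\cdot))$ at the configurations of Proposition 1 as a matrix-weighted average of its values at configurations in $\mathcal T$. When the matrices $P(v)$ are small, this average need only be tested on functions of low degree. For such functions, the last inequality puts almost all the weight on sparse configurations.

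### 3.3. Commentary

**3.3.1. On the Distortion.** The lower bound is a statement about weak constraints. Given $y$, let $x_0(y)$ be the constant image minimizing $\|Ax-y\|$, and put $v(y)=A^T(y-Ax_0(y))\in U$. For $\Phi=\beta\,\mathrm{TV}$, the minimizer of (1) is constant exactly when $\|v(y)\|_*\le\beta$. The proof of (4) applies to any $\mathcal C^2$ cost-function (2) with the following two properties.

(a) For each constant image $x_0$, some $w_0\in\pi^{-1}(x_0)$ is a local minimizer of $F(\cdot,y)$ for all $y$ with $x_0(y)=x_0$ and $\|v(y)\|_*<\beta$.

(b) For almost every $y$ with $\|v(y)\|_*>\Delta\beta$, no second-order critical point yields a constant image.

So the price is already paid by a model that flattens weak oscillations and does not stall at a flat image when the data contain a clear feature.

**3.3.2. On Reliability.** One may wish to exclude only spurious *local minimizers*. This changes nothing, unless the minima are degenerate.

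**Proposition 3.** *Lemma 1, and hence Theorem 1(i), remains valid if reliability is replaced by the two conditions below.*

1. *For almost every $y$, every local minimizer of $F(\cdot,y)$ yields a stationary point of $f(\cdot,y)$.*
2. *For each $x_0\in K$, the set $M_0=\{w:\pi(w)=x_0,\ R(w)=0\}$ has a point near which, in a chart, $F(w,Ax_0)\ge c\operatorname{dist}(w,M_0)^2$ for some $c>0$.*

**3.3.3. Significance of the Results.** The simplest instance of our upper bound uses dyadic squares. It has size $O(N^2)$ and distortion $O(\ln N)$. By (4), no reliable model of polynomial size improves on this order by more than a factor $\ln\ln N$. This covers every $\mathcal C^2$ generator $\pi$ with every $\mathcal C^2$ penalty on its parameters, however they are designed or learned.

The constants in Theorem 1 are not optimized, and (4) is informative only for very large $N$. The form (2) is also essential: $\pi$ and $R$ do not depend on $y$. Dual methods and the bilevel method of [18] are not of this form.

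## 4. Exact Reproduction

### 4.1. General Case

We now consider

$$\Phi(x)=\sum_{i=1}^r\phi_i(\|G_ix\|),\qquad\phi_i\in\mathcal C^2([0,\infty)),\quad\phi_i(0)=0,\quad\phi_i'(0)>0.\tag{8}$$

The potentials may be non-convex; an example is $\alpha t/(1+\alpha t)$. Without loss of generality, $G_i$ has full row rank $d_i\ge1$. We also assume that no two of the seminorms $\|G_i\cdot\|$ are proportional, since such terms can be merged. Put $J(x)=\sum_i\phi_i'(0)\|G_ix\|$, and let $K$ be its kernel.

**Theorem 3.** *Let $A$ be injective and let $\Phi$ be as above.*

*(i) A reliable model induces $\Phi$ if, and only if, for all $c_i\in\mathbb R^{d_i}$,*

$$\sum_{i=1}^rG_i^Tc_i=0\quad\Longrightarrow\quad c_i=0\text{ for every }i\text{ with }d_i\ge2.\tag{9}$$

*(ii) If all $d_i=1$ and $B_J$ has $\nu$ facets, the least size of such a model lies between $\nu$ and $\nu+\dim K$.*

The set $B_J$ is a Minkowski sum of discs, called a discotope in [5]. The proof shows that it is a spectrahedron only when it is a linear copy of a product of Euclidean balls and a polytope. As in the rigid convexity obstruction of [6], one continues the boundary algebraically and reaches a contradiction inside the set.

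### 4.2. Application to Classical Regularizers

**Example 1 (Signals).** For the successive differences of a scalar or multichannel signal, all the rows of the $G_i$ are independent. Hence (9) holds.

**Example 2 (Isotropic total variation).** Let $G_ix$ be the pair of forward differences at pixel $i$, omitting differences that leave the grid, with $N\ge2$. The four differences around the first grid cell satisfy a linear relation, which involves a term with $d_i=2$. So no reliable model induces (8), for any admissible potentials. Condition (9) also fails for overlapping group penalties and for the sparse group lasso.

**Example 3 (Anisotropic total variation).** Let the $G_i$ be the scalar differences along the edges of the grid. A reliable model exists, but its size is at least

$$2^{(N-2)\lfloor(N-1)/2\rfloor}.$$

For $N=128$, the format of the experiments in [16], this is $2^{7938}$.

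## 5. Conclusion

Smooth reparametrization reproduces the stair-casing of signals by doubling the number of variables. For images, we have found the order of the best distortion that a reliable model of size $m\ge N^4$ can reach. A bounded distortion requires a stretched exponential size. Exact reproduction requires an exponential size for anisotropic total variation, and is impossible for isotropic total variation. Within the class (2), the divide between smooth and non-smooth cost-functions thus disappears for signals and persists for images.

## Appendix

**Proof of Lemma 1.** Fix $x_0\in K$. By (3), $\Phi(x_0)=0$, so there is $w_0$ with $\pi(w_0)=x_0$ and $R(w_0)=0$. If $v=A^T(y-Ax_0)$, then $F(\cdot,y)$ differs by a constant from

$$F_v(w)=\tfrac12\|A(\pi(w)-x_0)\|^2+R(w)-\langle v,\pi(w)-x_0\rangle.$$

Let $0<\varepsilon<1$ and $v\in(1-\varepsilon)B_{J_1}$. For $w$ near $w_0$,

$$R(w)\ge\Phi(\pi(w))\ge(1-\varepsilon)J_1(\pi(w))\ge\langle v,\pi(w)-x_0\rangle,$$

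so $w_0$ is a local minimizer of $F_v$. The gradient of $F_v$ at $w_0$ is affine in $v$, hence it vanishes for all $v\in U$. In a chart, the Hessian is $C_0-C(v)$ with $C$ linear. The closed convex set

$$S(x_0)=\{v\in U:C(v)\preceq C_0\}$$

contains $B_{J_1}$, and $w_0$ is second-order critical for $F_v$ whenever $v\in S(x_0)$.

For $v\in U$ and small $\tau$, we have $C_0\pm\tau C(v)\succeq0$. Therefore $C(v)$ vanishes on $\ker C_0$. Restricting to the range of $C_0$ and conjugating by $C_0^{-1/2}$ shows that $S(x_0)$ is a spectrahedron of order at most $m$.

If $v\notin B_{J_2}$, some $u$ satisfies $\langle v,u\rangle>J_2(u)$. By (3), $x_0$ is then not stationary for $f(\cdot,y)$.

Suppose that $S(x_0)\not\subset B_{J_2}$ for every $x_0\in K$. Then each set $S(x_0)\setminus B_{J_2}$ has interior points in $U$. Let $x_0(y)$ minimize $\|Ax-y\|$ on $K$, and put $v(y)=A^T(y-Ax_0(y))$. Since $A$ is injective, $y\mapsto(x_0(y),v(y))$ is a linear map onto $K\times U$. The set of data for which Definition 2 fails thus has interior points in every slice $\{y:x_0(y)=x_0\}$. By Fubini's theorem it is not negligible, a contradiction. Hence $S(x_0)\subset B_{J_2}$ for some $x_0$. ∎

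**Proof of Lemma 2.** Write $B_J=\{v\in U:P(v)\preceq I\}$, with matrices of order $s$. Let $P^*$ be the adjoint of $P$, with values in $U$. Since $v=0$ is strictly feasible, semidefinite duality gives

$$J(x)=\min\{\operatorname{tr}X:X\succeq0,\ P^*(X)=x\},\qquad x\in U.$$

Hence $\Phi$ is induced by the model

$$M=K\times\mathbb R^{s\times s},\qquad\pi(x_0,W)=x_0+P^*(WW^T),\qquad R=\operatorname{tr}WW^T+\Theta\circ\pi.$$

Let $(x_0,W)$ be second-order critical, and put $x=\pi(x_0,W)$ and $v=A^T(y-Ax)-\nabla\Theta(x)$. The first-order conditions give $v\in U$ and $(I-P(v))W=0$.

If $W$ is invertible, then $P(v)=I$. Otherwise, take a unit vector $b\in\ker W$ and any vector $a$. Replacing $W$ by $W+\tau ab^T$ changes $F$ by $\tau^2a^T(I-P(v))a+o(\tau^2)$. In both cases $v\in B_J$. Moreover, $\langle v,x\rangle=\operatorname{tr}WW^T\ge J(x)$. Thus $v$ is a subgradient of $J$ at $x$, and $x$ is stationary.

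For $s$ linear inequalities, take $P$ diagonal and restrict $W$ to be diagonal. The induced function is unchanged. For each $i$, either $W_{ii}\ne0$ and $P(v)_{ii}=1$, or the perturbation above applies with $a=b=e_i$. The conclusion follows as before. ∎

**Proof of Proposition 1.** Select the box of level $L$. In each stack $\sigma$ of a selected box, select the box $Q_{\sigma,j}$ for which $t_\sigma=e_j$. Then $Z(t)$ is the sum of the $\Gamma_Q$ over the selected boxes.

Each column $a\le\ell_L$ meets exactly one selected box of each level, and these boxes are nested. Let $g(a)$ be the bottom row of the one of level $0$. Let $x$ be the indicator of

$$\{(a,b):a\le\ell_L,\ g(a)<b\le h_L+1\}.$$

For each selected $Q$, the number $\langle\Gamma_Q,x\rangle$ equals the width of $Q$. Hence $\langle Z(t),x\rangle=(L+1)\ell_L$.

Consider the smallest selected box containing two consecutive columns $a$ and $a+1$. If its level is $0$, then $g(a)=g(a+1)$. If its level is $i\ge1$, the two columns lie in adjacent slabs, and $|g(a+1)-g(a)|\le nh_{i-1}$. For a given $i$, this occurs for at most $\ell_L/\ell_{i-1}$ values of $a$. Therefore

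$$\sum_a|g(a+1)-g(a)|\le\sum_{i=1}^L\frac{\ell_L}{\ell_{i-1}}\,nh_{i-1}=\ell_L.$$

Vertical edges contribute at most $2\ell_L$ to $\mathrm{TV}(x)$, and the right side contributes at most $h_L\le\ell_L$. Thus $\mathrm{TV}(x)\le4\ell_L$. ∎

**Proof of Proposition 2.** The *edges of a box* are the vertical edges in its columns between its bottom and top rows, together with the horizontal edges joining two of its columns in a row strictly between those two. Let $\mathrm{TV}_Q$ be the variation over the edges of $Q$. Then $|\langle\Gamma_Q,x\rangle|\le\mathrm{TV}_Q(x)$.

Boxes of the same level share no edge, and the coefficient of each $\Gamma_Q$ in $Z(t)$ has modulus at most $\gamma^L\le e^2$. This gives the first bound.

For sparse $t$, we prove by induction on the level $i$ of $Q$ that

$$|\langle Z_Q(t),x\rangle|\le2\gamma^i\,\mathrm{TV}_Q(x).\tag{10}$$

This suffices, since $2e^2<15$. The case $i=0$ is clear, so let $i\ge1$.

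Let $Q^-$ and $Q^+$ be the boxes with the columns of $Q$ that extend from row $b_0$ to $b_1$, and from row $b_2$ to $b_0+h_i$. Since $nh_{i-1}\le h_i/8$ and $h_i\ge8$, each has at least $h_i/4$ rows strictly between its bottom and top rows.

We assign weights to the columns of $Q$. In a window with $k'$ active stacks, put $c_a=0$ in the active slabs and $c_a=k/(k-k')$ in the others. Then $0\le c_a\le2$, and $c_a-1$ sums to zero over each window. So all partial sums of $c_a-1$, taken from the left, have modulus at most $h_i/4$.

Among the rows $b_0<b<b_1$, choose one with the least horizontal variation in $Q$. Summation by parts bounds $|\sum_a(c_a-1)x(a,b)|$ by $h_i/4$ times the variation of that row, and hence by the total horizontal variation in $Q^-$. Now

$$\begin{aligned}\sum_ac_ax(a,b_1)-\sum_ax(a,b_0)={}&\sum_ac_a\big(x(a,b_1)-x(a,b)\big)+\sum_a(c_a-1)x(a,b)\\&+\sum_a\big(x(a,b)-x(a,b_0)\big).\end{aligned}$$

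The three terms are controlled by disjoint sets of edges, so the left side has modulus at most $2\,\mathrm{TV}_{Q^-}(x)$. The same argument applies in $Q^+$. Consequently,

$$|\langle\Gamma_Q,x\rangle|\le2\,\mathrm{TV}_{Q^-}(x)+2\,\mathrm{TV}_{Q^+}(x)+\Big|\sum_ac_a\big(x(a,b_2)-x(a,b_1)\big)\Big|.$$

The last term is at most twice the variation over the boxes of the inactive stacks. By induction, the remaining terms of (6) contribute at most $2\gamma^i$ times the variation over the boxes of the active stacks. All these boxes, together with $Q^-$ and $Q^+$, have disjoint sets of edges contained in that of $Q$. This proves (10). ∎

**Proof of Lemma 3.** Put $T=I-\frac12\eta\eta^T$. Then $T^2=I-\frac34\eta\eta^T$ and $T^{-1}=I+\eta\eta^T$. Since $n=L^2$, we get $T^{-1}e_j=e_j+\eta/L$.

Form the following list of labels in $[-1,1]^n$, each with a positive semidefinite matrix:

- the label $e_i$ with the matrix $e_ie_i^T$, for $1\le i\le n$;
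- the label $\xi$ with the matrix $2^{-n}L^{-1}(\eta+\xi)(\eta+\xi)^T$, for $\xi\in\{-1,1\}^n$;
- the label $(1,\dots,1)$ with the matrix $L^{-2}\eta\eta^T$.

The sum of the matrices is

$$I+L^{-1}(I+\eta\eta^T)+L^{-2}\eta\eta^T\preceq\gamma I.$$

Their sum weighted by the $j$th coordinate of the label is

$$e_je_j^T+L^{-1}(e_j\eta^T+\eta e_j^T)+L^{-2}\eta\eta^T=T^{-1}e_je_j^TT^{-1}.$$

Multiply each label by $\gamma$, and replace each matrix $X$ by $TXT/\gamma$. The weighted sum becomes $e_je_j^T$, and the unweighted sum is $\preceq T^2$. Add together the matrices that have the same label. Finally, give the label $0$ the matrix $E_0$ that brings the total to $I$. Then $E_0\succeq I-T^2=\frac34\eta\eta^T$. ∎

**Proof of Theorem 2.** Put

$$\Lambda=\ln m,\qquad L=\Big\lfloor\frac{\ln N}{14\ln\Lambda}\Big\rfloor,\qquad k=\lceil50L\Lambda\rceil.$$

If $L=0$, then (4) follows from $\Delta\ge1$. Let $L\ge1$. Since $L\le\Lambda$ and $\Lambda\ge\ln16$, we have $4kL^3\le204\Lambda^5<\Lambda^{11}$. Hence $\ell_L<\Lambda^{14L}\le N$, and the construction of Section 3.2 fits in the grid.

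Let $\Sigma$ be the set of all stacks, and put $H(t)=P(Z(t))$. For $\omega\in\Omega:=\{1,\dots,n\}^\Sigma$, let $H_\omega$ be the value of $H$ at $t_\sigma=e_{\omega_\sigma}$. By Proposition 1 and (5),

$$\|H_\omega\|\ge\lambda:=\frac{L+1}{4\Delta},\qquad\forall\omega\in\Omega.$$

Let $\mathcal H$ be the space of functions $V:\Omega\to\mathbb R^{s\times s}$, with squared norm $|V|^2=\sum_\omega\operatorname{tr}V(\omega)^TV(\omega)$. We identify it with $(\mathbb R^n)^{\otimes\Sigma}\otimes\mathbb R^{s\times s}$. Define an operator $\mathbb H$ on $\mathcal H$ by $(\mathbb HV)(\omega)=H_\omega V(\omega)$.

*Step 1: a test function of low degree.* Put $V_d(\omega)=H_\omega^d$ and $D=\lceil\Lambda\rceil$. The matrices $H_\omega$ are symmetric, and $s\le4^D$. Therefore

$$\frac{|V_D|^2}{|V_0|^2}\ge\frac{\lambda^{2D}}s\ge\Big(\frac\lambda2\Big)^{2D}.$$

So $|V_{d+1}|\ge\frac\lambda2|V_d|$ for some $0\le d\le D-1$. The unit vector $V=V_d/|V_d|$ satisfies

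$$|\mathbb HV|\ge\lambda/2.\tag{11}$$

Each monomial of $H$ involves at most $L$ stacks, and $d<\Lambda$. Thus $V$ is a sum of functions, each depending on at most $L\Lambda$ coordinates of $\omega$. Complete $\eta$ to an orthonormal basis of $\mathbb R^n$. In the product basis, $V$ involves only tensors with at most $L\Lambda$ factors different from $\eta$.

*Step 2: a change of configurations.* For $t\in\mathcal T^\Sigma$, put $E_t=\bigotimes_\sigma E_{t_\sigma}$. These matrices are positive semidefinite and sum to the identity. Multiplication by the indicator of $\{\omega_\sigma=j\}$ acts as $e_je_j^T$ in the factor $\sigma$. Since $H$ is affine in each $t_\sigma$, the identities (7), applied to each monomial, give

$$\mathbb H=\sum_{t\in\mathcal T^\Sigma}E_t\otimes H(t).$$

Here $H(t)$ acts on $\mathbb R^{s\times s}$ by left multiplication.

For a unit vector $W\in\mathcal H$, the numbers $\mu_W(t)=\langle W,(E_t\otimes I)W\rangle$ form a probability on $\mathcal T^\Sigma$. Write $E_t=E_t^{1/2}E_t^{1/2}$ and apply the Cauchy–Schwarz inequality twice:

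$$|\langle W,\mathbb HV\rangle|\le\sum_t\|H(t)\|\sqrt{\mu_W(t)\mu_V(t)}\le\Big(\sum_t\|H(t)\|^2\mu_V(t)\Big)^{1/2}.$$

Take the supremum over $W$. By (5) and Proposition 2,

$$|\mathbb HV|^2\le15^2+64(L+1)^2\,\mu_V(\{t\text{ not sparse}\}).\tag{12}$$

*Step 3: sparse configurations carry the weight.* Fix a window, and let $\kappa(t)$ be its number of active stacks. The operator $\sum_t3^{\kappa(t)}E_t$ is a tensor product. Its factors outside the window are the identity, and each of the other $k$ factors is

$$E_0+3(I-E_0)\preceq3I-\tfrac32\eta\eta^T.$$

The right side has eigenvalue $3/2$ on $\eta$ and $3$ on $\eta^\perp$. Tensor products preserve the order between positive semidefinite matrices. The description of $V$ in Step 1 therefore gives

$$\sum_t3^{\kappa(t)}\mu_V(t)\le(3/2)^k\,2^{L\Lambda}.$$

By Markov's inequality and the choice of $k$,

$$\mu_V(\{\kappa>k/2\})\le(3/4)^{k/2}\,2^{L\Lambda}\le m^{-7L}m^L=m^{-6L}.$$

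Each window has, just below its stacks, a vertical edge that lies in its box and in no box of lower level. These edges are distinct, so there are at most $N^2\le m^{2L}$ windows. Hence $\mu_V(\{t\text{ not sparse}\})\le m^{-4L}$.

Since $m\ge16$, the right side of (12) is less than $16^2$. By (11), $\lambda\le32$. Thus

$$\Delta\ge\frac{L+1}{128}\ge\frac{\ln N}{1792\,\ln\ln m}.\qquad∎$$

**Proof of Theorem 1.** (i) Apply Lemma 1 with $J_1=\beta\,\mathrm{TV}$ and $J_2=\Delta\beta\,\mathrm{TV}$. After rescaling, we obtain a linear map $P$, of order at most $m$, with

$$B_{\mathrm{TV}}\subset\{v\in U:P(v)\preceq I\}\subset\Delta B_{\mathrm{TV}}.$$

Since $B_{\mathrm{TV}}$ is symmetric, this implies (5). Theorem 2 applies.

(ii) Let $k$ be the largest power of $2$ with $k^2\le\frac14\log_2m$. Then $k\ge2$ and $\log_2m<16k^2\le k^6$. Hence

$$L:=\lceil\log_kN\rceil\le1+6\,\frac{\ln N}{\ln\ln m}.$$

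Let $N'$ be the power of $2$ with $N\le N'<2N$, so that $N'\le k^L$. Extend an image $x$ by reflection to an $N'\times N'$ image $x'$. Then $\mathrm{TV}(x')\le4\,\mathrm{TV}(x)$.

For $0\le i\le L$, let $x^i$ be obtained by averaging $x'$ over the dyadic squares of side $n_i=\min(k^i,N')$. Thus $x^0=x'$ and $x^L$ is constant. For a dyadic square $Q$ of side $n_i$, with $i\ge1$, put $g_Q=(x^{i-1}-x^i)\mathbb 1_Q$. Then $x'=x^L+\sum_Qg_Q$.

Let $\mathrm{var}_Q$ be the variation over the edges with both ends in $Q$. We use two facts.

First, $\mathrm{var}_Q(g_Q)\le\mathrm{var}_Q(x')$. Indeed, consider two horizontally adjacent subsquares of side $l=n_{i-1}$. Their common side contributes at most $l^{-1}\sum|x'(a+l,b)-x'(a,b)|$, where the sum is over the left subsquare. Expand these differences along the rows. Over all pairs of subsquares, each edge is used at most $l$ times. Vertical neighbors are treated in the same way.

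Second, the sum of $|g_Q|$ along any side of $Q$ is at most $\mathrm{var}_Q(g_Q)$. For the left side, each value differs from the mean of its row by at most the variation of that row. Since $g_Q$ has mean zero, each row mean has modulus at most $n_i^{-1}$ times the vertical variation in $Q$. Summing over the rows gives the claim.

These two facts yield $\mathrm{TV}(g_Q)\le5\,\mathrm{var}_Q(x')$, whence

$$\sum_Q\mathrm{TV}(g_Q)\le20L\,\mathrm{TV}(x).\tag{13}$$

Restriction to the original grid does not increase the left side.

For each $i\ge1$ and each $Q$ of side $n_i$, take all unions of its subsquares of side $n_{i-1}$, and intersect them with the original grid. Let $\mathcal S$ be the resulting family, without the empty set and the full grid. There are at most $N'^2/3$ squares $Q$, so $\#\mathcal S\le\frac43N^22^{k^2}$. Put

$$B'=\{v\in U:|\langle v,\mathbb 1_S\rangle|\le\mathrm{TV}(\mathbb 1_S),\ \forall S\in\mathcal S\}.$$

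Clearly $B_{\mathrm{TV}}\subset B'$. On the original grid, the sets $\{g_Q>\tau\}$ and $\{g_Q<-\tau\}$, for $\tau>0$, are empty, full, or members of $\mathcal S$. The coarea formula gives $\langle v,g_Q\rangle\le\mathrm{TV}(g_Q)$ for $v\in B'$. By (13), $B'\subset20L\,B_{\mathrm{TV}}$.

The support function $J$ of $B'$ is therefore a seminorm with $\mathrm{TV}\le J\le20L\,\mathrm{TV}$. By Lemma 2, it is induced by a reliable quadratic model of size

$$2\,\#\mathcal S+1\le3N^22^{k^2}\le N^3m^{1/4}\le m.\qquad∎$$

**Proof of Proposition 3.** In the proof of Lemma 1, take for $w_0$ the point given by condition 2. The argument given there shows that every point of $M_0$ is critical for every $F_v$ with $v\in U$. Also, $F_v=0$ on $M_0$.

Let $v\in S(x_0)$ and $\varepsilon>0$. The Hessian of $F_v$ is $\succeq-2\varepsilon I$ near $w_0$. Taylor's formula at a nearest point of $M_0$ gives $F_v(w)\ge-\varepsilon\operatorname{dist}(w,M_0)^2$ near $w_0$. For $0\le\theta<1$ and $\varepsilon$ small enough, it follows that

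$$F_{\theta v}=(1-\theta)F_0+\theta F_v\ge0\quad\text{near }w_0.$$

Hence $w_0$ is a local minimizer of $F_v$ for every $v$ in the interior of $S(x_0)$ relative to $U$. The last paragraph of the proof of Lemma 1 now applies with condition 1. ∎

**Proof of Theorem 3.** If $g\in\mathcal C^2([0,\infty))$ and $g'(0)=0$, then $z\mapsto g(\|z\|)$ is $\mathcal C^2$. So $\Phi-J$ is $\mathcal C^2$. Moreover, (3) holds with $J_1=J_2=J$. By Lemmas 1 and 2, a reliable model exists exactly when $B_J$ is a spectrahedron. After absorbing $\phi_i'(0)$ into $G_i$,

$$B_J=\Big\{\sum_iG_i^Tz_i:\|z_i\|\le1\Big\}.$$

Let $\mathcal I=\{i:d_i\ge2\}$.

*Sufficiency in (i).* Under (9), $U$ is the direct sum of the ranges of the $G_i^T$, for $i\in\mathcal I$, and of the span of the remaining $G_j^T$. So $B_J$ is a product of ellipsoids and a polytope. Each factor is a spectrahedron, and hence so is the product.

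*Necessity in (i).* Suppose that $B_J=\{v\in U:P(v)\preceq I\}$, with matrices of order $s$. Suppose also that $\sum_iG_i^Tc_i=0$, with $c_i\ne0$ for some $i\in\mathcal I$. By rewriting the scalar terms of this relation, we may assume that the rows $G_j$ with $j\notin\mathcal I$ and $c_j\ne0$ are independent. There is then an open ball $O\subset\mathbb R^p$ on which:

- no $G_ix$ vanishes;
- $c_jG_jx>0$ for each $j\notin\mathcal I$ with $c_j\ne0$;
- $\langle c_i,G_ix\rangle$ has a constant sign $\epsilon_i=\pm1$ for each $i\in\mathcal I$ with $c_i\ne0$.

Put $\epsilon_i=1$ for all other indexes. For $x\in O$, define

$$z_i=\epsilon_i\frac{G_ix}{\|G_ix\|},\qquad v^\epsilon(x)=\sum_iG_i^Tz_i,\qquad v^+(x)=\sum_i\frac{G_i^TG_ix}{\|G_ix\|}.$$

Both points belong to $B_J$. The point $v^+(x)$ is the unique maximizer of $\langle\cdot,x\rangle$ on $B_J$, so it is extreme. The point $v^\epsilon(x)$ is not extreme. Indeed, it equals $\sum_iG_i^T(z_i-\tau c_i)$, and for small $\tau>0$ we have $\|z_i-\tau c_i\|<1$ whenever $c_i\ne0$. We show that these two facts are incompatible.

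Put $D(v)=I-P(v)$. For $v\in B_J$, both matrices $D(v)\pm\tau P(u)$ are positive semidefinite for some $\tau>0$ if, and only if, $\ker D(v)\subset\ker P(u)$. Thus, as in [20], $v$ is extreme exactly when

$$\mathcal N(v):=\{u:\ker D(v)\subset\ker P(u)\}$$

is zero. Extend these definitions to the complexification $U_{\mathbb C}$; for real $v$, this does not change $\dim\mathcal N(v)$. Consider the linear map

$$\Psi_v(u,Y)=P(u)-YD(v),\qquad u\in U_{\mathbb C},\ Y\in\mathbb C^{s\times s}.$$

Its kernel has dimension $\dim\mathcal N(v)+s(s-\operatorname{rank}D(v))$. Hence

$$\dim\mathcal N(v)=\dim U+s\operatorname{rank}D(v)-\operatorname{rank}\Psi_v.\tag{14}$$

For $i\in\mathcal I$, let $q_i(x)=x^TG_i^TG_ix$, and consider the complex manifold

$$X=\{(x,\rho)\in\mathbb C^p\times\mathbb C^{\mathcal I}:\rho_i^2=q_i(x)\ne0,\ \forall i\in\mathcal I\}.$$

It is a covering of the complement of the hypersurface $\prod_iq_i=0$, and this complement is connected. Each $q_i$ is either irreducible or a product of two independent, complex conjugate linear forms. Since the $q_i$ are pairwise non-proportional, they have no common factor. So each $q_i$ has a zero at which its differential and all the other $q_j$ are non-zero. A small loop around $\{q_i=0\}$ near that point changes the sign of $\rho_i$ alone. It follows that $X$ is connected.

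For $j\notin\mathcal I$, let $\zeta_j$ be the sign of $G_jx$ on $O$. The map

$$v(x,\rho)=\sum_{i\in\mathcal I}\frac{G_i^TG_ix}{\rho_i}+\sum_{j\notin\mathcal I}\zeta_jG_j^T$$

is holomorphic on $X$. It coincides with $v^+$ on one sheet above $O$, and with $v^\epsilon$ on a sheet above $O$ as well. For each of $D(v(x,\rho))$ and $\Psi_{v(x,\rho)}$, choose a minor of largest order that is not identically zero, the empty minor being $1$. The product of the two minors is a non-zero holomorphic function on $X$. By the identity theorem, it cannot vanish on a whole sheet above the real open set $O$.

Hence there are $x,x'\in O$ such that both ranks in (14) take their maximal values at $v^+(x)$ and at $v^\epsilon(x')$. Then

$$\dim\mathcal N(v^\epsilon(x'))=\dim\mathcal N(v^+(x))=0.$$

So $v^\epsilon(x')$ is extreme, a contradiction.

*Proof of (ii).* The upper bound is in Lemma 2. Given a reliable model of size $m$, Lemma 1 represents $B_J$ by a map $P$ of order at most $m$. The polynomial $\det(I-P(v))$ is non-zero, has degree at most $m$, and vanishes on the $\nu$ distinct hyperplanes of $U$ that carry the facets. Thus $m\ge\nu$. ∎

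**Example 3 (Detail).** Suppose that a set $S$ of pixels and its complement are both non-empty and connected. The face of $B_J$ on which $\langle\cdot,\mathbb 1_S\rangle$ is maximal is a translate of the sum of the segments attached to the edges that $S$ does not cut. It has dimension $N^2-2=\dim U-1$, so it is a facet. Distinct sets $S$ give distinct facets.

Put the first column in $S$ and the last column in its complement. In the other columns, put the rows $b\equiv1\pmod4$ in $S$ and the rows $b\equiv3\pmod4$ in the complement. If $N$ is even, treat row $N$ like row $N-1$. Each of the remaining $(N-2)\lfloor(N-1)/2\rfloor$ pixels has a neighbor in both parts, so it can be assigned freely. Theorem 3(ii) gives the stated bound.

## References

1. A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM Journal on Optimization*, Vol. 12, 2002.
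2. A. Bluhm and I. Nechita, "Joint measurability of quantum effects and the matrix diamond," *Journal of Mathematical Physics*, Vol. 59, 2018.
3. S. Burer and R.D.C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Mathematical Programming*, Vol. 103, 2005.
4. M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. ACM Symposium on Theory of Computing*, 2002.
5. F. Gesmundo and C. Meroni, "The geometry of discotopes," arXiv:2111.01241.
6. J.W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Communications on Pure and Applied Mathematics*, Vol. 60, 2007.
7. P.D. Hoff, "Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization," *Computational Statistics and Data Analysis*, Vol. 115, 2017.
8. P. Indyk and N. Thaper, "Fast image retrieval via embeddings," in *Workshop on Statistical and Computational Theories of Vision*, 2003.
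9. M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM Journal on Optimization*, Vol. 20, 2010.
10. C. Kolb, C.L. Müller, B. Bischl, and D. Rügamer, "Smoothing the edges: Smooth optimization for sparse regularization using Hadamard overparametrization," *Machine Learning*, 2026; arXiv:2307.03571.
11. M. Kummer, "Two results on the size of spectrahedral descriptions," arXiv:1506.07699.
12. J.D. Lee, M. Simchowitz, M.I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conference on Learning Theory*, 2016.
13. J.R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. ACM Symposium on Theory of Computing*, 2015.
14. E. Levin, J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," arXiv:2207.03512.
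15. Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, American Mathematical Society, 2001.
16. M. Nikolova, "Weakly constrained minimization: Application to the estimation of images and signals involving constant regions," *Journal of Mathematical Imaging and Vision*, Vol. 21, 2004.
17. G. Pisier, "On the metric entropy of the Banach–Mazur compactum," *Mathematika*, Vol. 61, 2015.
18. C. Poon and G. Peyré, "Smooth over-parameterized solvers for non-smooth structured optimization," arXiv:2205.01385.
19. P. Raghavendra, N. Ryder, N. Srivastava, and B. Weitz, "Exponential lower bounds on spectrahedral representations of hyperbolicity cones," arXiv:1711.11497.
20. M. Ramana and A.J. Goldman, "Some geometric results in semidefinite programming," *Journal of Global Optimization*, Vol. 7, 1995.
21. L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, Vol. 60, 1992.
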